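# The Budget Needed to Escape Pessimism Traps with Public and Sealed Subsidies

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Diana, Ravichandran and Tolbert model a pessimism trap as an incorrect information cascade. They show that subsidies of expected total at most $4R/\beta$ end it, where $R$ is the reward for the correct action and binary private signals have accuracy $(1+\beta)/2$. We determine how far this budget can be reduced. Agents are Bayesian and risk neutral, and everyone sees all actions. The government commits to a state-independent rule and cannot levy taxes.

If past offers are public, the optimal budget is asymptotic to $(4\ln 2-2)R/\beta$ as $\beta\to0$. If offers may be *sealed*, that is, seen only by their recipients, it is asymptotic to $\pi^2R/(24\beta\ln(1/\beta))$. Both statements follow from formulas that are exact for every $\beta$.

Sealing matters more when the government does not know the correct action and may err with a fixed probability. The optimal budget is then of order $R/\beta^2$ with public offers and $R/\beta$ with sealed offers, and we find both leading constants. Our programs approach the optimal sealed constants by becoming arbitrarily slow. For the uninformed government we also give a fast program with a budget of optimal order, in which nobody is paid more than $3\beta R$.

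## 1 Introduction

Philosophers and economists have both asked why reasonable people pass up good opportunities. Morton [13] describes *pessimism traps*, in which discouraging evidence leads people to modest goals, and their choices then discourage others. The theory of information cascades [3, 4] gives a mechanism: once the record of past choices outweighs one person's information, everyone imitates and the record stops improving.

Blum, Diana, Ravichandran and Tolbert [5] connect these ideas and propose a remedy. A subsidy of the right size makes an agent follow her own signal. Later agents know what she was offered, so they can read her signal from her choice, and the community resumes learning.

Publishing each offer has a cost, however. Whenever someone visibly refuses a subsidy, the community grows more pessimistic and the next subsidy must be larger. If the offer is confidential, a refusal looks like ordinary imitation, and only the government learns from it. This paper measures how much money that can save.

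### 1.1 Our Contributions

We study two tasks. In *rescue*, the task of Theorem 2 of [5], a trap has just formed. The government must almost surely replace it with a correct cascade that survives the end of the subsidy. In *discovery*, the government shares the agents' uniform prior and must produce a correct cascade with probability $1-\delta$.

The table gives the leading term of the optimal expected payment as $\beta\to0$, with $\delta\in(0,1/2)$ fixed and $\zeta=1-2\delta$.

| Task | Public offers | Sealed offers |
|---|---|---|
| Rescue | $\dfrac{(4\ln2-2)R}{\beta}$ | $\dfrac{\pi^2R}{24\,\beta\ln(1/\beta)}$ |
| Discovery | $\dfrac{(\operatorname{artanh}\zeta-\zeta)R}{2\beta^2}$ | $\dfrac{\zeta\operatorname{artanh}\zeta\cdot R}{2\beta}$ |

Thus the bound of [5] has the right order for public offers. Sealing improves it by a logarithmic factor, and no combination of sealed offers, private messages and announcements does better.

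Specifically, we prove:

1. Exact formulas for both rescue budgets, at every signal strength (Theorems 1 and 2).
2. An exact formula for public discovery, and asymptotically matching bounds for sealed discovery (Theorems 3 and 4).
3. A fast sealed discovery program whose individual payments are at most $3\beta R$ (Theorem 5). With weak signals, a public program must sometimes offer nearly $(1-2\delta)R$.

Section 2 gives the model, Section 3 treats rescue, and Section 4 treats discovery. Complete proofs are in the appendices.

### 1.2 Related Work

The model and the signal-revealing subsidy come from [5], whose budget bound is the best previous one we know for rescue. That paper gives no lower bounds.

The closest work on confidential subsidies is by Lukyanov and Zolotarev [12]. In a model with two users, they optimize the coverage of a rebate and the disclosure of eligibility. There, hidden eligibility makes adoption less informative. We use hidden offers to accumulate evidence over many agents. Peres, Rácz, Sly and Stuhl [14] study hidden agents who follow their signals, but these agents do so exogenously and are not paid.

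Smith, Sørensen and Tian [17] implement a discounted welfare optimum with transfers. Brandl, Huang and Jain [6] combine transfers with control over the history, for unbounded signals. Our "budget" is what they call expenditure. Withholding the history is also the instrument in [15] and in incentivized exploration [11], where [2] allows agents to see some actions. Wei and Anastasopoulos [19] study a coordinator who collects agents' information and makes recommendations. Our government can hide no action and receives no reports.

We borrow several tools. The rescue problem reduces to a sequence of Bayesian persuasion problems [9], which we solve by the duality method of [7]. Their solutions are censorship rules, as in [10]. The discovery bounds use Wald's sequential test [18] and the principle that an agent does at least as well as she would by imitation (see [1]). The fast program uses the idea of the one-time pad [16].

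## 2 Preliminaries and Basic Model

### 2.1 Agents and Programs

Identify actions $A,B$ with $+1,-1$, and let $\omega$ be the correct action. Given $\omega$, the signals $s_1,s_2,\dots$ are independent, and each equals $\omega$ with probability $p\in(1/2,1)$. Write
$$q=1-p,\qquad \beta=p-q,\qquad \lambda=\ln(p/q),\qquad y_x=\tanh(x\lambda/2).$$
Then $y_1=\beta$, and $\lambda\sim2\beta$ as $\beta\to0$. We write $\mathbb P_A,\mathbb P_B$ for probabilities given the state, and $\mathbb P$ for probability under the prior. Log-odds are always those of $A$ against $B$.

Agent $t$ chooses $a_t$ and earns $R$ if $a_t=\omega$, plus any subsidy. All budgets scale with $R$, so **we set $R=1$ from now on.**

**Definition 1 (Program).** Before agent $t$ acts, the government sends her an *offer* $o_t$, consisting of a nonnegative subsidy for each action and a message. After she acts, it may make a public announcement. Offers and announcements take countably many values. They are functions of past actions and of private coins $U$, which are independent of the state and the signals. This rule is commonly known.

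Agent $t$ sees $s_t$, $o_t$, and the history $H_{t-1}$ of all earlier actions and announcements. She maximizes her expected payoff and, as in [5], follows her signal when indifferent. The subsidy she collects is $c_t$.

We call any such program *sealed*. It is *public* if every offer is announced as soon as its recipient has acted.

Suppose an agent has log-odds $\ell$ before reading her signal. Let $r$ be her subsidy for $A$ minus her subsidy for $B$. On signal $s$, her gain from choosing $A$ over $B$ is $r+\tanh((\ell+s\lambda)/2)$. She therefore follows her signal exactly when
$$-\tanh\frac{\ell+\lambda}{2}\le r\le-\tanh\frac{\ell-\lambda}{2}.\tag{1}$$
We then say that she is *tested*. Otherwise her action does not depend on her signal. The *cheapest test* uses the $r$ of least absolute value in (1) and subsidizes at most one action. It never pays more than 1.

**Remark 1.** The range (1) solves the two incentive conditions of [5]. We use it in place of the closed form in their Theorem 1, which exceeds $R$ in deep traps.

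**The random walk.** The government knows who is tested. We may draw conditionally independent signals $X_1,X_2,\dots$ in advance and give $X_j$ to the $j$th tested agent. All offers, actions and announcements are then functions of $(U,X)$.

Let $\Sigma_j=X_1+\dots+X_j$, let $N_t$ count the tests through time $t$, and put $S_t=\Sigma_{N_t}$. If the prior log-odds are $\ell_0$, the log-odds given $\mathcal F_t=\sigma(U,a_1,\dots,a_t)$ are $\ell_0+\lambda S_t$. Whenever all past offers have been published, the agents know $S_t$ and share this belief.

### 2.2 On Our Modeling Choices

In [5], agents draw no conclusion from the direction of a subsidy. We capture this by requiring the same rule in both states. A government that knows $A$ is correct uses that knowledge only to evaluate cost and success. The algorithm of [5] fits this description.

Sealed programs do require commitment, since agents must believe that the announced rule is being followed. Each program we construct eventually publishes all its offers, so its secrecy is temporary. Our lower bounds also cover permanent secrecy.

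## 3 The Cost of a Rescue

**Definition 2 (Rescue).** Let $\ell_0=-2\lambda$, the belief at which a trap forms. A program *rescues* if, $\mathbb P_A$-almost surely, there is a time after which no subsidy is offered and everyone chooses $A$. Its budget is $\mathbb E_A\sum_tc_t$. The infima over public and sealed programs that rescue are $\mathrm{Res}_{\rm pub}$ and $\mathrm{Res}_{\rm seal}$.

**Theorem 1.** *With $\rho=q/p$,*
$$\mathrm{Res}_{\rm pub}=\frac{p(1-\rho^4)}{\beta}\sum_{j\ge1}\rho^{j-1}y_j.$$
*The algorithm of [5], run with cheapest tests, attains this value. As $\beta\to0$, it is asymptotic to $(4\ln2-2)/\beta$.*

**Proof Sketch.** A public program must reveal the walk until the log-odds reach $2\lambda$, and (1) gives the least payment for each step. See Appendix A. $\square$

For sealed programs, let $M_n$ be the number of $B$'s before the $n$th $A$ in $X$, with $M_0=0$. Define
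$$\mu_n=\mathbb P(\omega=A\mid M_n)=\frac1{1+e^{\lambda(M_n-n+2)}},$$
$$V_n=\frac1{\mu_0}\max_{0\le\theta\le1/2}\mathbb E\big[\min(\mu_n,\theta)(1-2\mu_n)\big].$$

**Theorem 2.** *For every $p\in(1/2,1)$, we have $\mathrm{Res}_{\rm seal}=\sum_{n\ge1}V_n$. As $\beta\to0$,*
$$\mathrm{Res}_{\rm seal}\sim\frac{\pi^2}{24\,\beta\ln(1/\beta)}.$$

The construction hides each run of refusals behind a long random delay.

> **Algorithm 1: Hidden Cycles**
>
> *Input:* $\eta\in(0,1)$, message rules $\sigma_n$ with independent coins $U_n$, and a stopping time $I\ge1$ for the sequence $G_1,G_2,\dots$ defined below.
>
> For $n=1,2,\dots$:
> 1. If the public log-odds are at least $-\lambda$, publish all offers and *abort*.
> 2. Secretly draw $D_n$ with $\mathbb P(D_n=d)=\eta(1-\eta)^d$ for $d\ge0$. Offer nothing to the next $D_n$ agents.
> 3. For $g=1,2,\dots$, send the next agent the nonempty message $\sigma_n(G_1,\dots,G_{n-1},g,U_n)$ and give her the cheapest test. Stop when one chooses $A$, and set $G_n=g$.
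> 4. If $n=I$, publish all offers and stop.

The subsidy in step 3 is computed from the history and the message, so its amount reveals nothing further. Let $Z_n=\sigma_n(G_1,\dots,G_n,U_n)$ be the message received by the agent who ends cycle $n$. Put $\nu_n=\mathbb P(\omega=A\mid I\ge n,Z_n)$.

**Lemma 1.** *Suppose Algorithm 1 starts at public log-odds $\ell_*<-\lambda$. Suppose that $I$ has finite mean and the same law in both states, and that $\nu_n\le1/2$ always. The runs for different $\eta$ can be coupled, with the same tested signals, so that almost surely there is no abort for all sufficiently small $\eta$. In each state $\omega$, the expected payment tends to $\mathbb E_\omega\sum_{n\le I}(1-2\nu_n)$ as $\eta\to0$.*

**Proof Sketch of Theorem 2.** Consider the $n$th agent to choose $A$. Tests that yield $A$ are visible as choices of $A$, so the evidence available up to her choice is a garbling of $M_n$. The cheapest garbling costs $V_n$. Lemma 1 approaches these costs for all $n$ simultaneously.

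For the asymptotics, each adopter must receive about $2\beta$ on average under the prior. The government can shift this expense to state $B$ once it holds strong evidence for $B$ with probability of order $\beta$. That is a large deviation, and it takes order $1/(\beta^2\ln(1/\beta))$ signals. See Appendices B and C. $\square$

## 4 Extension to an Unknown Correct Action

### 4.1 The Setting

**Definition 3 (Discovery).** Let $\ell_0=0$ and $\delta\in(0,1/2)$. A program *discovers* if, with probability at least $1-\delta$, there is a time after which no subsidy is offered and everyone chooses $\omega$. Its budget is $\mathbb E\sum_tc_t$. The infima over public and sealed programs that discover are $\mathrm{Dis}_{\rm pub}$ and $\mathrm{Dis}_{\rm seal}$.

Unlike the government in Section 4 of [5], ours faces one community and observes its actions. Our lower bounds also apply to programs that ignore those actions. We use the threshold $L$ of [5]:
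$$\zeta=1-2\delta,\qquad L=\frac{\ln(1/\delta-1)}{\lambda}=\frac{2\operatorname{artanh}\zeta}{\lambda},\qquad \bar L=\lceil L\rceil.$$

### 4.2 Main Results

**Theorem 3.** *For every $p\in(1/2,1)$ and $\delta\in(0,1/2)$,*
$$\mathrm{Dis}_{\rm pub}=\frac1\beta\sum_{x\ge2}\frac{(y_x-\beta)(\zeta-y_x)_+}{1-y_x^2}.$$
*For fixed $\delta$ and $\beta\to0$, this is asymptotic to $(\operatorname{artanh}\zeta-\zeta)/(2\beta^2)$. If $\bar L\ge2$, every public program that discovers offers a subsidy of at least $y_{\bar L-2}$ with positive probability.*

**Theorem 4.** *For every $p\in(1/2,1)$ and $\delta\in(0,1/2)$,*
$$\frac{(1-\beta)\zeta L-\sqrt{2\zeta L}-1}{2}\le\mathrm{Dis}_{\rm seal}\le\frac{\bar L\,(y_{\bar L}+\beta)}2.$$
*For fixed $\delta$ and $\beta\to0$, both bounds are asymptotic to $\zeta\operatorname{artanh}\zeta/(2\beta)$.*

**Proof Sketch.** Every program needs at least $\zeta L/\beta$ tests on average. A public program makes most of them when agents already hold a substantial opinion, so each has constant cost. A sealed program can keep the public belief just inside a cascade, where a test costs about $\beta/2$.

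It cannot do better. An agent who follows her signal beats a coin flip by $\beta/2$ in expected reward. Frequent tests make actions nearly uninformative or contrary to public opinion, and the government must cover the resulting loss. See Appendices D.1 and D.2. $\square$

Algorithm 1 is slow. The next program loses a constant factor in budget and needs no delays.

> **Algorithm 2: Decoy Subsidies**
>
> Secretly draw a uniform key $K_0\in\{\pm1\}$. For $t=1,\dots,T$, secretly toss a fair coin $e_t\in\{\pm1\}$.
> - If $e_t=+1$, offer nothing and set $K_t=a_t$.
> - If $e_t=-1$, offer $3\beta$ for action $-K_{t-1}$ and set $K_t=K_{t-1}$.
>
> After round $T$, publish all offers and stop.

Once the initial key has been replaced, the rule pays a random half of the agents to contradict the most recent unpaid agent.

**Theorem 5.** *Let $\ell_0=0$. During Algorithm 2, unpaid agents follow their signals and every subsidy is accepted. Until publication, the public log-odds stay in $[-\lambda,\lambda]$ at every history. With $T=\lceil4\ln(1/\delta)/\beta^2\rceil$, the program discovers and has budget $3\beta T/2$.*

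**Proof Sketch.** Each action is $e_tK_t$, so the coin acts as a one-time pad. If $K_0$ were a real signal, the actions would be independent fair coins in both states. Using an uninformative $K_0$ changes every likelihood ratio by a factor of at most $p/q$. See Appendix D.3. $\square$

**Remark 2.** For $p\le3/4$ and $\delta\le1/4$, this $T$ is within a constant factor of the $\zeta L/\beta$ tests that every program needs.

## 5 Discussion and Implications

A subsidy program both collects evidence and publishes it. Our results show that it is cheaper to publish after collecting. For a government that knows the correct action, the saving with weak signals is logarithmic. For one that does not, it is a factor of order $1/\beta$, which brings its budget down to the order that [5] obtains for an informed government.

We have not determined how long a program must run to approach the constants in Theorems 2 and 4. Nor do we know whether sealing gives similar savings when the government cannot observe actions or group membership.

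## A Proof of Theorem 1

Work under $\mathbb P_A$. The sequence $X$ contains infinitely many $B$'s, so a program that rescues makes finitely many tests. Eventually an untested, unsubsidized agent chooses $A$, which requires log-odds above $\lambda$. A public program must therefore reveal the walk $-2+\Sigma_j$ at least until it hits $2$.

By (1), each upward step from $-x$, for $x\ge2$, pays at least $y_{x-1}$. Using cheapest tests until the walk hits $2$ pays exactly these amounts and nothing else, and it rescues.

The unstopped walk visits any site at or above its start $1/\beta$ times on average. It reaches a site $d$ steps below its start with probability $\rho^d$. Subtracting the visits made after hitting $2$, the expected number of earlier visits to $-x$ is $(\rho^{x-2}-\rho^{x+2})/\beta$. Multiplying by $p\,y_{x-1}$ and summing gives the formula.

Finally, $1-\rho^4\sim4\lambda$, and
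$$\lambda\sum_{j\ge1}\rho^{j-1}y_j\longrightarrow\int_0^\infty e^{-u}\tanh(u/2)\,du=2\ln2-1.\qquad\square$$

## B Proof of Lemma 1

The $G_n$ are the gaps between successive $A$'s in the algorithm's sequence of tested signals, so their law does not depend on $\eta$. Couple the delays by $D_n=\lfloor -\xi_n/\ln(1-\eta)\rfloor$, with independent unit exponentials $\xi_n$. Then each $D_n\to\infty$ almost surely as $\eta\to0$. Let $T_n=D_n+G_n$.

**What agents know.** We argue by induction on time. At the start of cycle $n$, the public knows $T_1,\dots,T_{n-1}$ and that $I\ge n$. Aborting is determined by this information, so the absence of an abort reveals nothing more.

An agent in position $t$ of the cycle who gets no offer also learns that $D_n\ge t$. This is independent of the state and of the earlier cycles. Her log-odds are therefore those checked in step 1, which are below $-\lambda$, and she chooses $B$.

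An agent in position $t$ with message $z$ and signal $A$ learns precisely that $T_n=t$ and $Z_n=z$. Call her resulting log-odds $\ell'$. By (1), her cheapest test pays
$$\big(-\tanh(\ell'/2)\big)_+\ \text{ for }A,\qquad \big(\tanh((\ell'-2\lambda)/2)\big)_+\ \text{ for }B.\tag{2}$$

**The limit.** For any event $E$ determined by the $G_i$ and $U_i$,
$$\mathbb P_\omega(T_1=t_1,\dots,T_n=t_n,\,E)=\eta^n(1-\eta)^{\sum_i t_i}\,\mathbb E_\omega\Big[\mathbf 1_E\prod_{i\le n}\frac{\mathbf 1\{G_i\le t_i\}}{(1-\eta)^{G_i}}\Big].$$
The prefactor is the same in both states. Geometric variables have finite exponential moments near zero. By dominated convergence, the expectation tends to $\mathbb P_\omega(E)$ when $\eta\to0$ and all $t_i\to\infty$.

Fix a realization with $I<\infty$ and all $\xi_n>0$. Apply the identity to the first $n-1$ cycles with $E=\{I\ge n\}$. This event has the same probability in both states, so the log-odds in step 1 tend to $\ell_*<-\lambda$. There are finitely many cycles, so no abort occurs for small $\eta$.

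Next take $E=\{I\ge n,Z_n=z\}$. For each tested agent with message $z$, the value $\ell'$ tends to the log-odds of $\mathbb P(\omega=A\mid E)\le1/2$. By (2), payments for $B$ tend to zero, and the payment ending cycle $n$ tends to $1-2\nu_n$.

The total payment is at most $\sum_{n\le I}G_n$, which is integrable by Wald's identity. Dominated convergence finishes the proof. $\square$

## C Proof of Theorem 2

### C.1 The Cheapest Garbling

A *garbling* of $\mu_n$ is a countably valued variable $Z$ whose posterior $\nu=\mathbb P(\omega=A\mid Z)$ equals $\mathbb E[\mu_n\mid Z]$. Put $f(u)=u(1-2u)_+$.

**Lemma 2.** *Every garbling satisfies $\mathbb Ef(\nu)\ge\mu_0V_n$. Equality holds for some function of $M_n$ and an independent coin, with $\nu\le1/2$ always.*

*Proof.* For $0\le\theta\le1/2$, let $\psi_\theta(u)=\min(u,\theta)(1-2u)$. Then $\psi_\theta\le f$ on $[0,1]$. Also, $\psi_\theta$ is concave: it is a concave parabola followed by a line, and at $\theta$ its slope changes from $1-4\theta$ to $-2\theta\le1-4\theta$. Jensen's inequality gives
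$$\mathbb Ef(\nu)\ge\mathbb E\psi_\theta(\nu)\ge\mathbb E\psi_\theta(\mu_n).$$
Maximizing over $\theta$ proves the inequality.

If $\mu_n\le1/2$ always, equality holds for $Z=M_n$ and $\theta=1/2$. Otherwise, recall that $\mu_n$ decreases in $M_n$. The partial sums $\mathbb E[2\mu_n-1;\,M_n\le j]$ start positive and tend to $2\mu_0-1<0$. Let $j^*$ be the first index at which the sum is nonpositive, and let $\theta<1/2$ be the value of $\mu_n$ at $M_n=j^*$.

Pool all outcomes $M_n<j^*$ with a random fraction of $\{M_n=j^*\}$, chosen so that the pool has posterior exactly $1/2$. Outside the pool, reveal $M_n$. On the pool $\mu_n\ge\theta$, so both $f(\nu)$ and $\psi_\theta(\mu_n)$ integrate to zero there. Outside it $\nu=\mu_n\le\theta$, so they are equal. $\square$

### C.2 Lower Bound

Fix a program that rescues, and let $\tau_n$ be the time of the $n$th choice of $A$. Let $\mathcal G_n$ be generated by $U$ and by the sequence $X$ up to its $n$th $A$. Then $\mathbb P(\omega=A\mid\mathcal G_n)=\mu_n>0$.

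Through time $\tau_n$, the program uses no signal beyond that $n$th $A$. Hence $\tau_n$, and all offers and actions up to it, are $\mathcal G_n$-measurable. Rescue gives
$$0=\mathbb P(\tau_n=\infty,\ \omega=A)=\mathbb E[\mu_n;\,\tau_n=\infty],$$
so $\tau_n$ is almost surely finite in both states. Thus $Z=(\tau_n,H_{\tau_n-1},o_{\tau_n})$ is a garbling of $\mu_n$. Let $\nu$ be its posterior.

An event $\{Z=(t,h,o)\}$ of positive probability equals $\{H_{t-1}=h,\,o_t=o,\,a_t=A\}$. This is a union of information sets at which agent $t$ chooses $A$. Averaging her incentive conditions over them shows that her net subsidy for $A$ is at least $1-2\nu$. Subsidies are nonnegative, so $c_{\tau_n}\ge(1-2\nu)_+$. By Bayes' rule and Lemma 2,
$$\mathbb E_A\,c_{\tau_n}\ge\frac{\mathbb E[\nu(1-2\nu)_+]}{\mu_0}\ge V_n.$$
The agents $\tau_n$ are distinct, so the budget is at least $\sum_nV_n$.

### C.3 Upper Bound

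Run Algorithm 1 with a constant number of cycles $I=J$. Since $M_n=G_1+\dots+G_n-n$, we can let $\sigma_n$ be the optimal garbling of Lemma 2. By Lemma 1, the expected payment under $\mathbb P_A$ tends to $\sum_{n\le J}V_n$ as $\eta\to0$.

After publication, whether or not there was an abort, use cheapest public tests until the log-odds are at least $2\lambda$. The resulting program rescues. From log-odds $x\lambda$, this continuation costs at most $(2-x)_+/\beta$ in expectation, by Wald's identity.

After an abort, $(2-x)_+\le4+\sum_{n\le J}G_n$. By dominated convergence, aborts contribute nothing in the limit. Without an abort, $x=J-M_J-2$. Therefore
$$\mathrm{Res}_{\rm seal}\le\sum_{n\le J}V_n+\frac1\beta\,\mathbb E_A(4+M_J-J)_+.$$

Under $\mathbb P_A$, the variable $M_J-J$ is a sum of $J$ independent copies of $G_1-2$, which has mean $1/p-2<0$. Choose $s>0$ with $\mathbb E_Ae^{s(G_1-2)}<1$. Since $u_+\le e^{su}/s$, the last term tends to zero as $J\to\infty$. This proves the exact formula.

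### C.4 Asymptotics

Since $\mathbb E[1-2\mu_n]=1-2\mu_0=y_2$, we may define
$$h_n(\theta)=\mathbb E[1-2\mu_n;\,\mu_n>\theta]=y_2-\mathbb E[1-2\mu_n;\,\mu_n\le\theta].$$
On $[0,1/2]$, this function is nonincreasing and at most $y_2$. Also $\mathbb E\psi_\theta(\mu_n)=\int_0^\theta h_n$, so $\mu_0V_n=\int_0^{1/2}(h_n)_+$. Hence
$$\mathrm{Res}_{\rm seal}=\frac{y_2}{\mu_0}\int_0^{1/2}F(\theta)\,d\theta,\qquad F(\theta)=\sum_{n\ge1}\frac{h_n(\theta)_+}{y_2}.\tag{3}$$

Put $\kappa=\ln(1/\beta)$, $\Lambda=\ln((1-\theta)/\theta)$ and $k=\lceil\Lambda/\lambda\rceil-1$. Below, $\theta$ is bounded away from $1/2$, so $k\ge2$ for small $\beta$. The event $\mu_n\le\theta$ says that $M_n\ge n+k-1$. Equivalently, at most $n-1$ of the first $2n+k-2$ signals are $A$. Thus
$$\{\mu_n\le\theta\}=\{\Sigma_{2n+k-2}\le-k\}.\tag{4}$$

**Lower estimate.** Fix $\theta\in(0,1/2)$ and $\varepsilon\in(0,1)$, so that $k\sim\Lambda/(2\beta)$. If $n\le(1-\varepsilon)k^2/(4\kappa)$, the index in (4) is at most $j_1=(1-\varepsilon)k^2/(2\kappa)+k$. Note that $\beta j_1=o(k)$. Hoeffding's inequality in each state gives, uniformly over these $n$,
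$$\mathbb P(\mu_n\le\theta)\le\exp\Big(-\frac{(k-\beta j_1)^2}{2j_1}\Big)=\beta^{1/(1-\varepsilon)+o(1)}=o(y_2).$$
Each such $n$ contributes $1-o(1)$ to $F(\theta)$. Letting $\varepsilon\to0$,
$$\liminf_{\beta\to0}16\beta^2\kappa F(\theta)\ge\Lambda^2.\tag{5}$$

**Upper estimate.** We use the following result [8, Section VII.6]. For a fair $\pm1$ walk, if $u\to\infty$ and $u^3/\sqrt j\to0$, then $\mathbb P_{\rm fair}(\Sigma_j>u\sqrt j)\sim1-\Phi(u)$, where $\Phi$ is the standard normal distribution function.

Fix $\theta_0\in(0,1/2)$ and $\varepsilon>0$. For $\theta\le\theta_0$ we have $k=\Omega(1/\beta)$, which makes the following estimates uniform over $\theta\in(0,\theta_0]$. Let $j_0=\lceil(1+\varepsilon)k^2/(2\kappa)\rceil$ and $u=k/\sqrt{j_0}$. Then $u^2/2\sim\kappa/(1+\varepsilon)$ and $u^3/\sqrt{j_0}\to0$. For every $j\ge j_0$,
$$\mathbb P_B(\Sigma_j\le-k)\ge\mathbb P_{\rm fair}(\Sigma_j\le-k)\ge\tfrac12\mathbb P_{\rm fair}(\Sigma_{j_0}\le-k)\ge\beta^{1/(1+\varepsilon)+o(1)}.$$
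The first inequality is stochastic domination. The second holds because the remaining fair steps have nonpositive sum with probability at least $1/2$.

State $B$ has prior probability above $1/2$. So for small $\beta$ and all $n\ge j_0/2$,
$$h_n(\theta)\le y_2-\tfrac12(1-2\theta_0)\,\beta^{1/(1+\varepsilon)+o(1)}<0.$$
It follows that
$$F(\theta)\le\frac{j_0}2\le(1+\varepsilon+o(1))\frac{\Lambda^2}{16\beta^2\kappa}\qquad(0<\theta\le\theta_0).\tag{6}$$
For $\theta\in(\theta_0,1/2]$, we have $F(\theta)\le F(\theta_0)$.

Apply Fatou's lemma to (5). Integrate the upper estimates, and then let $\varepsilon\to0$ and $\theta_0\to1/2$. Together these give
$$16\beta^2\kappa\int_0^{1/2}F\longrightarrow\int_0^{1/2}\ln^2\frac{1-\theta}{\theta}\,d\theta=\frac{\pi^2}6.$$
The last integral is half the variance of the standard logistic distribution. Since $y_2/\mu_0\sim4\beta$, equation (3) yields $\mathrm{Res}_{\rm seal}\sim\pi^2/(24\beta\kappa)$. $\square$

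## D Details for an Unknown Correct Action

Here $\ell_0=0$. Let $m_t=\mathbb E[\omega\mid\mathcal F_t]=y_{S_t}$. Every program that discovers satisfies
$$\liminf_t\mathbb E|m_t|\ge\liminf_t\mathbb E[\omega a_t]\ge\zeta.\tag{7}$$

### D.1 Proof of Theorem 3

Fix $x\ge2$, and let $n_x$ be the expected number of tests made when $|S|=x$. Since $m_t$ is a martingale, $(|m_t|-y_x)_+$ has zero expected increment except at these tests. At each of them, the expected increment is
$$\frac{1+\beta y_x}{2}(y_{x+1}-y_x)=\frac{\beta(1-y_x^2)}2.$$
By (7),
$$n_x\ge\frac{2(\zeta-y_x)_+}{\beta(1-y_x^2)}.\tag{8}$$

In a public program, such a test pays at least $y_{x-1}$ when the signal points toward zero. Its expected cost is therefore at least $y_{x-1}(1-\beta y_x)/2=(y_x-\beta)/2$. Summing over $x$ gives the lower bound.

If $\zeta\le y_2$, the formula is zero and doing nothing suffices. Otherwise, use cheapest tests until $|S|$ reaches a threshold. Choose the threshold in advance from $\{\bar L-1,\bar L\}$, at random, so that $\mathbb E|m_\infty|=\zeta$. The resulting cascade is correct with probability $1-\delta$, and every bound above is an equality.

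For fixed $\delta$, we have $y_{x+1}-y_x\sim\beta(1-y_x^2)$ uniformly in $x$. The formula is then a Riemann sum:
$$\beta^2\,\mathrm{Dis}_{\rm pub}\longrightarrow\int_0^\zeta\frac{y(\zeta-y)}{(1-y^2)^2}\,dy=\frac{\operatorname{artanh}\zeta-\zeta}2.$$

Finally, $y_{\bar L-1}<\zeta$, so (7) forces a test at $|S|=\bar L-1$ with positive probability. By (1), it requires a subsidy of at least $y_{\bar L-2}$. $\square$

### D.2 Proof of Theorem 4

**Many tests are needed.** Put $w_T=\beta\,\mathbb EN_T$. Then
$$w_T=\mathbb E[\omega S_T]=\mathbb E[m_TS_T]=\frac2\lambda\,\mathbb E\big[|m_T|\operatorname{artanh}|m_T|\big].$$
The function $u\operatorname{artanh}u$ is increasing and convex on $[0,1)$. Jensen's inequality and (7) give
$$\lim_Tw_T\ge\zeta L.\tag{9}$$

**Tests must be paid for.** Let $b_t=\mathbb E[\omega\mid H_t]$, and let $\bar b_t$ be $b_t$ clipped to $[-\beta,\beta]$. Agent $t$ could follow public opinion when $|b_{t-1}|\ge\beta$ and her own signal otherwise, collecting a nonnegative subsidy either way. Her actual choice is at least as good, and $\mathbb E[\omega a_t]=\mathbb E[b_ta_t]$. Hence
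$$2\,\mathbb Ec_t\ge\mathbb E\max(|b_{t-1}|,\beta)-\mathbb E[b_ta_t].$$

Sum over $t\le T$ and shift the index in the first term, which loses at most 1. Checking the cases $|b_t|\le\beta$ and $|b_t|>\beta$ shows that
$$\max(|b_t|,\beta)-b_ta_t\ge\beta-\bar b_ta_t\ge0.$$
Let $\chi_t$ indicate that agent $t$ is tested. Dropping the untested rounds gives
$$2\sum_{t\le T}\mathbb Ec_t\ge\sum_{t\le T}\mathbb E[\chi_t(\beta-\bar b_ta_t)]-1.\tag{10}$$

Both $\chi_t$ and $\bar b_{t-1}$ are $\mathcal F_{t-1}$-measurable, and a tested agent plays $s_t$. Therefore
$$\mathbb E[\chi_t\bar b_{t-1}a_t]=\beta\,\mathbb E[\chi_t\bar b_{t-1}\omega]\le\beta^2\,\mathbb E\chi_t.\tag{11}$$

It remains to compare $\bar b_t$ with $\bar b_{t-1}$. Let $\Psi(0)=0$, and let $\Psi'$ be the clipping function. Since $0\le\Psi''\le1$ almost everywhere,
$$\Psi(v)-\Psi(u)-\Psi'(u)(v-u)\ge\int_u^v\big(\Psi'(x)-\Psi'(u)\big)\Psi''(x)\,dx=\tfrac12\big(\Psi'(v)-\Psi'(u)\big)^2.$$
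Applying this to the martingale $b_t$ gives
$$\sum_{t\le T}\mathbb E(\bar b_t-\bar b_{t-1})^2\le2\,\mathbb E\Psi(b_T)\le2\beta.$$
By Cauchy–Schwarz, $\sum_{t\le T}\mathbb E[\chi_t|\bar b_t-\bar b_{t-1}|]\le\sqrt{2w_T}$. With (10) and (11), this yields
$$2\sum_t\mathbb Ec_t\ge(1-\beta)w_T-\sqrt{2w_T}-1.$$
The right side is convex in $w_T$ and negative at zero, so it is increasing wherever it is positive. The lower bound now follows from (9).

**Construction.** Leave agent 1 alone. Exchanging the labels if necessary, suppose she chooses $B$. Fix a small $\varepsilon>0$. Secretly offer agent 2 nothing with probability $\varepsilon$, in which case she follows her signal. Otherwise offer her $\varepsilon$ for $B$, which she accepts.

If agent 2 chooses $A$, publish and abort. If she chooses $B$, the public log-odds become
$$\ell_*=-\lambda+\ln\frac{1-\varepsilon p}{1-\varepsilon q}<-\lambda.$$

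Consider the tested signals after agent 2. Let $N$ be the first index at which their sum reaches $\pm\bar L$, and call its sign the *verdict*. By the gambler's ruin formula and Wald's identity, the verdict is correct with probability $(1+y_{\bar L})/2\ge1-\delta$, and $\mathbb EN=\bar Ly_{\bar L}/\beta$. By symmetry, $N$ has the same law in both states.

Run Algorithm 1 with a constant message and $I=(N+\bar L)/2$. If the verdict is $A$, signal $N$ is the $I$th $A$. If the verdict is $B$, only $I-\bar L$ of the first $N$ signals are $A$. In both cases signal $N$ arrives within the first $I$ cycles, so $I$ is a stopping time.

The law of $I$ is the same in both states, so every $\nu_n$ has log-odds $\ell_*$. By Lemma 1, the expected payment of the cycles tends to $\tanh(|\ell_*|/2)\,\mathbb EI$ as $\eta\to0$.

After any abort, use public tests until the verdict is known. This costs at most $N$. Aborts within Algorithm 1 contribute nothing in the limit, by dominated convergence. Agent 2 and the abort she may cause contribute at most $\varepsilon(1+\mathbb EN)$. Letting $\eta\to0$ and then $\varepsilon\to0$ bounds the infimum by
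$$\beta\,\mathbb EI=\frac{\bar L(y_{\bar L}+\beta)}2.$$

Each of these programs ends with all offers published. Agents left alone then almost surely reach a cascade, on the sign of $m_\infty$. This is the Bayes decision given $\mathcal F_\infty$, so it is at least as likely to be correct as the verdict. Thus the programs discover.

The asymptotic statement follows from $L\sim\operatorname{artanh}\zeta/\beta$ and $y_{\bar L}\to\zeta$. $\square$

### D.3 Proof of Theorem 5

We compute beliefs under the claimed behavior and check that each agent then behaves as claimed. Induction on $t$ shows that this is the actual play. Under the claimed behavior, $a_t=e_tK_t$.

First consider an ideal process in which $K_0$ is an independent signal of accuracy $p$. We claim that, in each state, $(a_1,\dots,a_t)$ is uniform and independent of $K_t$, and that $K_t$ is distributed as a signal.

This holds at $t=0$. Assume it at $t-1$. Given the earlier actions and $e_t$, the key $K_t$ is either $s_t$ or $K_{t-1}$, and both are distributed as a signal. So the earlier actions, $e_t$ and $K_t$ are independent in each state. Since $e_t$ is uniform, $a_t=e_tK_t$ is uniform given the earlier actions and $K_t$. This proves the claim.

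In the ideal process, the public and every unpaid agent therefore have log-odds $0$, apart from their own signals. An agent offered a subsidy learns $K_{t-1}$ and has log-odds $\pm\lambda$.

The real process differs only in the law of $K_0$. In either state, its density with respect to the ideal process lies in $[1/(2p),1/(2q)]$. The log-likelihood ratio of any event therefore differs from its ideal value by at most $\lambda$.

Hence the public and the unpaid agents have log-odds in $[-\lambda,\lambda]$, and by (1) the unpaid agents follow their signals. An agent offered a subsidy has log-odds in $[-3\lambda,3\lambda]$ after reading her signal. Since $y_3<3\beta$, she accepts.

After publication, the public knows $S_T$, and
$$\mathbb P(\omega S_T\le0)\le\mathbb Ee^{-\lambda\omega S_T/2}=\Big(\frac{1+\sqrt{1-\beta^2}}2\Big)^T\le e^{-\beta^2T/4}\le\delta.$$
As in Appendix D.2, the eventual cascade is at least as likely to be correct as the sign of $S_T$. Each round pays $3\beta$ with probability $1/2$, so the budget is $3\beta T/2$. $\square$
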